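# The Jordan structure of Candecomp/Parafac limit points for generic $I\times J\times 2$ arrays and of regular limit points for generic $I\times J\times 3$ arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real $I\times J\times K$ array need not have a best rank-$R$ approximation, in which case fitting the Candecomp/Parafac (CP) model produces diverging components. Let $R\le\min(I,J)$. For $K=2$, Stegeman and De Lathauwer obtain the limit of the CP fits from a generalized Schur decomposition and write it in CP+Jordan form. They assume that the limit is unique and that its slices have rank $R$. We prove that for generic data these assumptions hold and that each eigenvalue has only one Jordan block. We then extend their result to three slices for limits that are regular, meaning that some linear combination of the slices has rank $R$. Such limits are described by a simultaneous Schur decomposition with one commutation constraint, and for generic data they again have a CP+Jordan form with one block per eigenvalue. If $R\le\min(I,J,K,4)$, this form is obtained for generic data with no regularity assumption. Every partition of $R$ occurs as the list of block sizes on an open set of data. For generic data whose limit has this form, we also find the least possible rate of divergence of each component.

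**Key words.** canonical decomposition, low-rank tensor approximation, diverging components, generalized Schur decomposition, Jordan form, commuting matrices

**AMS subject classifications.** 15A21, 15A22, 15A27, 15A69, 14P10

## 1. Introduction

The decomposition of an array into rank-1 terms goes back to Hitchcock [13]. It entered data analysis through Carroll and Chang [3] and Harshman [12] as the Candecomp/Parafac (CP) model. A real $I\times J\times K$ array $\underline Z$ is approximated in the Frobenius norm by

$$\underline Y=\sum_{h=1}^R\omega_h\,(a_h\otimes b_h\otimes c_h),\qquad \|a_h\|=\|b_h\|=\|c_h\|=1. \tag{1.1}$$

We write $Y_1,\dots,Y_K$ for the $I\times J$ slices of $\underline Y$, and $\mathcal S_R$ for the set of real arrays (1.1). Throughout, $K\ge2$ and $2\le R\le\min(I,J)$.

Since $\mathcal S_R$ is not closed, a best approximation may fail to exist. Some weights $\omega_h$ then become unbounded as the error approaches its infimum; see Krijnen, Dijkstra, and Stegeman [17]. Following De Silva and Lim [6], we pass to the closure $\mathcal V$ of $\mathcal S_R$:

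$$\text{Minimize }\ \|\underline Z-\underline Y\|^2\quad\text{subject to }\ \underline Y\in\mathcal V. \tag{1.2}$$

The optimal solutions of (1.2) are the limit points of the minimizing sequences of CP fits.

For $K=2$, Stegeman and De Lathauwer [25] solve (1.2) by a generalized Schur decomposition (GSD). Their main result says that the optimal GSD is the limit of the CP fits and splits into a nondiverging CP part and a sum of Jordan blocks. It assumes that the optimal solution is unique and that its slices have rank $R$. Uniqueness of the splitting also requires different blocks to have different eigenvalues. These properties are supported in [25] by experiments. That paper ends with two questions. Can all optimal solutions for a generic array violate the rank assumption? Does the approach extend to three slices?

Stegeman [20] later showed that for $K=2$ the GSD describes all of $\mathcal V$, singular pencils included. This does not tell whether the optimal solution is singular. Existence of a best rank-$R$ approximation for $K=2$ is studied in [23], under a conjectured second-order condition. For $R\le\min(I,J,K)$, Stegeman [21, 22] derives a three-way Jordan form for groups of up to four diverging components, under nondegeneracy assumptions on the limit; see also Cui and Li [4]. In [24], diverging components are shown to become proportional for $R=2$, and for almost all limits when $R=3$. Evert and De Lathauwer [8] give neighborhoods in which no divergence occurs. Over the complex field, best approximations exist almost everywhere [19].

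A property of almost all boundary points of $\mathcal S_R$ need not hold at the optimal solution for almost all data. Indeed, we will see that very small parts of the boundary attract open sets of data. In this paper it is the data that are generic. A statement holds for *generic* $\underline Z$ if it holds outside the zero set of a nonzero polynomial.

We call $\underline X\in\mathcal V$ *regular* if some linear combination of its slices has rank $R$. We say that $\underline X$ has a *simple CP+Jordan form* of type $(m_1,\dots,m_r)$ if

$$X_1=PQ^T,\qquad X_2=P\,\mathbf J\,Q^T,\qquad X_k=P\,p_k(\mathbf J)\,Q^T\quad(3\le k\le K). \tag{1.3}$$

Here $P$ ($I\times R$) and $Q$ ($J\times R$) have full column rank, the $p_k$ are real polynomials, and $\mathbf J=\operatorname{diag}(\mathbf J_{m_1}(\mu_1),\dots,\mathbf J_{m_r}(\mu_r))$ is a Jordan matrix with *distinct* real $\mu_1,\dots,\mu_r$. The blocks of size 1 form the CP part. Our results are as follows.

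* For $K=2$ and generic $\underline Z$, every local minimizer of (1.2) has slices of rank $R$ and a simple CP+Jordan form (Theorem 5.1). Hence all the above assumptions of [25] hold, and its first question has a negative answer.
* For $K=3$, the regular arrays in $\mathcal V$ are described by a simultaneous GSD with one commutation constraint (Theorem 3.3). For generic $\underline Z$, every regular local minimizer has a simple CP+Jordan form (Theorem 5.1). This answers the second question for regular arrays, the class to which [25] is also confined.
* For any $K$ and generic $\underline Z$, the form (1.3) holds for regular local minimizers whose blocks have size at most four. If $R\le\min(K,4)$, it holds for all local minimizers (Theorem 5.1).
* Every type occurs on an open set of data (Theorem 6.2). If $\underline Z$ is generic and its optimal solution has the form (1.3), a block of size $m\ge2$ is the limit of $m$ components that become proportional. Their weights grow at least like $\Delta^{-(m-1)/2}$, where $\Delta$ is the excess of the squared error over its infimum, and this exponent is attained (Theorem 6.3).

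The proof of Theorem 5.1 constructs, through each array that must be excluded, a curve in $\mathcal V$ that changes its algebraic structure to first order. A dimension count shows that for generic data no such curve passes through a local minimizer. The count is a version of generic strict complementarity in semialgebraic optimization [7]. Our principal curve adapts to the real field the eigenvalue splitting argument of Motzkin and Taussky [18].

Section 2 collects basic facts on $\mathcal V$, and section 3 treats the Schur model for three slices. Section 4 contains the optimality conditions, and section 5 the main theorem. In section 6 we study which types occur and how the components diverge. Section 7 is a discussion.

## 2. The closure of the rank-$R$ set

A *simultaneous GSD* (SGSD) of $\underline X$ is a representation

$$X_k=Q_aR_kQ_b^T,\qquad k=1,\dots,K, \tag{2.1}$$

where $Q_a$ and $Q_b$ have $R$ orthonormal columns and the $R_k$ are upper triangular. The next lemma is contained in [5, 20, 25]. We include a short proof.

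**Lemma 2.1.** *The following statements hold.*

(i) *Every array in $\mathcal V$ has an SGSD.*

(ii) *Let $K=2$. If the $R\times R$ matrices $G_1,G_2$ are upper triangular, then every array with slices $PG_kQ^T$ lies in $\mathcal V$.*

(iii) *The conclusion of* (ii) *also holds if, for some $0\le\epsilon<R$, the first $\epsilon+1$ columns of $G_1$ and $G_2$ vanish below row $\epsilon$.*

*Proof.* An array in $\mathcal S_R$ has slices $AC_kB^T$ with $C_k$ diagonal. A QR decomposition of $A$ and a QL decomposition of $B$ give (2.1). The arrays (2.1) form a closed set, because $Q_a,Q_b$ range over compact sets and $\|R_k\|=\|X_k\|$. This proves (i).

For (ii), perturb the diagonals so that $G_1$ is nonsingular and $G_2G_1^{-1}$ has distinct eigenvalues. Diagonalizing this matrix gives a decomposition (1.1).

For (iii), consider first two $m\times(m+1)$ matrices. Transform their columns so that the first matrix has first column zero. Then transform their rows so that the first column of the second matrix vanishes below its top entry. Deleting the first row and column and repeating, we obtain zeros in all positions $(i,j)$ with $i>j$. By transposition and reversal of order, two $(m+1)\times m$ matrices can be given zeros in all positions with $i>j+1$. Apply these reductions to the diagonal blocks of $G_1,G_2$, which have sizes $\epsilon\times(\epsilon+1)$ and $(R-\epsilon)\times(R-\epsilon-1)$. Both matrices become upper triangular. $\square$

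Let $\mathcal D_n$ be the closure of the set of tuples $(M_2,\dots,M_K)$ of $n\times n$ matrices that are simultaneously diagonalizable over $\mathbb R$. The matrices of a tuple in $\mathcal D_n$ commute and have real eigenvalues. By semicontinuity of matrix rank, they generate a unital algebra of dimension at most $n$.

A commuting tuple with real eigenvalues is the direct sum of its restrictions to the joint generalized eigenspaces. We call these restrictions its *blocks*. On a block of size $n$ we have $M_k=\mu_k\mathbf I+N_k$ with $N_k$ nilpotent. For $s\in\mathbb R^{K-1}$, put

$$M(s)=\sum_{k\ge2}s_kM_k,\qquad N(s)=\sum_{k\ge2}s_kN_k .$$

The *index* of the block is the least $m\ge1$ such that $N(s)^m=0$ for all $s$. Thus $m\le n$. Let $\mathfrak m$ be the span of all nonempty products of the $N_k$, and let $e=\dim\mathfrak m/\mathfrak m^2$. The map $s\mapsto N(s)+\mathfrak m^2$ is onto $\mathfrak m/\mathfrak m^2$, so $e\le K-1$. Since $\mathfrak m$ is nilpotent, it is generated by any elements whose classes span $\mathfrak m/\mathfrak m^2$.

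**Lemma 2.2.** *Let $\operatorname{rank}X_1=R$. Then $\underline X\in\mathcal V$ if and only if*

$$X_k=PM_kQ^T,\qquad M_1=\mathbf I,\qquad (M_2,\dots,M_R\text{-tuple})\in\mathcal D_R, \tag{2.2}$$

*where the tuple is $(M_2,\dots,M_K)$ and $P,Q$ have full column rank $R$. The tuple is unique up to simultaneous similarity. A commuting tuple with real eigenvalues lies in $\mathcal D_R$ if and only if each of its blocks lies in the corresponding $\mathcal D_n$.*

*Proof.* Clearly (2.2) implies $\underline X\in\mathcal V$. Conversely, an SGSD gives a factorization with $P=Q_a$, $M_k=R_kR_1^{-1}$, and $Q^T=R_1Q_b^T$. Choose $F,H$ with $FP=Q^TH=\mathbf I$. For all arrays $\underline Y$ near $\underline X$, define the smooth functions

$$M_k(\underline Y)=FY_kH(FY_1H)^{-1},\quad P(\underline Y)=Y_1H(FY_1H)^{-1},\quad Q(\underline Y)^T=FY_1. \tag{2.3}$$

If $Y_k=\tilde P\tilde M_k\tilde Q^T$ with $\tilde M_1=\mathbf I$, then substitution gives

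$$M_k(\underline Y)=(F\tilde P)\tilde M_k(F\tilde P)^{-1},\qquad Y_k=P(\underline Y)M_k(\underline Y)Q(\underline Y)^T. \tag{2.4}$$

Taking $\underline Y=\underline X$ proves uniqueness. For $\underline Y\in\mathcal S_R$, the $\tilde M_k$ can be taken diagonal. Letting such arrays converge to $\underline X$ proves (2.2).

A direct sum of limits of diagonalizable tuples is again such a limit. For the converse, choose $s$ so that $M(s)$ has different eigenvalues on different blocks. In an approximating diagonalizable tuple, the spectral projectors onto the clusters of eigenvalues of this linear combination commute with the tuple. They converge to the projectors onto the blocks. The restrictions to their ranges are diagonalizable and, in convergent bases, converge to the blocks. $\square$

For a regular $\underline X\in\mathcal V$, we define the *block sizes* by first mixing the slices so that the first has rank $R$. They do not depend on the mix, since they are the multiplicities of the linear factors of $\det(\sum_kx_kR_k)$.

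For an array (1.3), let $\underline X^{(j)}$ be obtained by retaining only the $j$th diagonal block of $\mathbf I,\mathbf J,p_3(\mathbf J),\dots,p_K(\mathbf J)$. By (2.4), the terms of $\underline X=\sum_j\underline X^{(j)}$ are determined by $\underline X$ up to order.

## 3. A commuting SGSD for $I\times J\times3$ arrays

Three triangular slices need not give an array in $\mathcal V$, because the matrices in (2.2) must commute. This necessary condition is due to Strassen [26]. Over the complex field it is sufficient by the theorem of Motzkin and Taussky [18]. Over the real field, the perturbations used in the proof must keep all eigenvalues real. A related result for real symmetric slices is given by Wang and Jiang [27]. The following lemma provides the perturbation that we need, both here and in section 5.

**Lemma 3.1.** *Let $A,B$ be commuting real $n\times n$ matrices. Suppose that $A^m=0\ne A^{m-1}$ with $1\le m<n$, and that $B$ has only real eigenvalues. Then there is a real matrix $C$ of rank $m$, with $C^2=C$ and $AC=CA$, such that $B+tC$ has only real eigenvalues for every real $t$. If $B$ is nilpotent, the spectrum of $B+tC$ is $\{0,t\}$.*

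*Proof.* The range of $A^{m-1}$ is invariant under $B$, so it contains a real eigenvector $w=A^{m-1}v$ of $B$, with eigenvalue $\beta$, say. The vectors $v,Av,\dots,A^{m-1}v$ are independent. Choose $y$ with $y^TA^{m-1}v=1$ and $y^TA^iv=0$ for $i<m-1$, and set

$$C=\sum_{i=0}^{m-1}A^iv\,y^TA^{m-1-i}.$$

Then $AC=CA$ and $Cv=v$. Hence $C$ is a projector onto the span of the $A^iv$.

The matrix $B+tC$ commutes with $A$. Each of its complex eigenspaces is therefore invariant under $A$ and contains a nonzero null vector of $A$. It follows that $B+tC$ has the same set of eigenvalues as its restriction to $\ker A$.

For $z\in\ker A$ we have $Cz=(y^Tz)w$. Thus $w$ is an eigenvector of $B+tC$ with eigenvalue $\beta+t$, and on $\ker A/\operatorname{span}(w)$ the matrices $B+tC$ and $B$ induce the same map. This quotient is nonzero because $m<n$. Both assertions on the eigenvalues follow. $\square$

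**Lemma 3.2.** *Two commuting real matrices with real eigenvalues are a limit of pairs that are simultaneously diagonalizable over $\mathbb R$. Consequently, every tuple of polynomials in two such matrices lies in $\mathcal D_n$. In particular, this holds for every block with $e\le2$ and for every block of size at most 3.*

*Proof.* We use induction on the size $n$ of the pair $(A,B)$. If the pair has more than one block, apply the induction hypothesis to each block. Otherwise we may subtract multiples of $\mathbf I$ and assume that $A$ and $B$ are nilpotent.

If $A^{n-1}\ne0$, then $B=p(A)$ for a polynomial $p$. Approximate $A$ by matrices $\tilde A$ with distinct real eigenvalues and use $(\tilde A,p(\tilde A))$. If $A^{n-1}=0$, take $C$ from Lemma 3.1. For $t\ne0$, the commuting pair $(A,B+tC)$ has real eigenvalues and two blocks. The assertion holds for this pair, and we let $t\to0$.

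The statement on polynomials follows by continuity, and it covers blocks with $e\le2$. For a block of size 3, $\mathfrak m$ is similar to a commutative space of strictly upper triangular matrices. Hence $e\le\dim\mathfrak m\le2$. The same bound is clear for smaller blocks. $\square$

**Theorem 3.3.** *Let $K=3$ and $\operatorname{rank}X_1=R$. Then $\underline X\in\mathcal V$ if and only if $\underline X$ has an SGSD with*

$$\det R_1\ne0,\qquad R_2R_1^{-1}R_3=R_3R_1^{-1}R_2. \tag{3.1}$$

*Proof.* The matrices $R_2R_1^{-1}$ and $R_3R_1^{-1}$ are triangular, so their eigenvalues are real. They commute exactly when the equation in (3.1) holds. Now apply Lemmas 2.1, 2.2, and 3.2. $\square$

After a mix of the slices, the theorem applies to every regular array. Regularity of the optimal solution can be certified by any sufficiently good CP fit.

**Corollary 3.4.** *Suppose that some $\underline Y\in\mathcal V$ satisfies $\|\underline Z-\underline Y\|<\sigma_R(Z_1)$, where $\sigma_R$ denotes the $R$th largest singular value. Then every optimal solution of* (1.2) *has $\operatorname{rank}X_1=R$. If also $K=3$, the least squares problem for the model* (2.1), (3.1) *has an optimal solution, and its optimal arrays are exactly those of* (1.2).

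*Proof.* An optimal $\underline X$ satisfies $\|Z_1-X_1\|<\sigma_R(Z_1)$, so $X_1$ cannot have rank below $R$. The rest follows from Theorem 3.3. $\square$

For more slices, commutation is not sufficient in general. The complex version of this fact is well known [11], and the dimension count of Iarrobino [14] works over $\mathbb R$ as well.

**Proposition 3.5.** *Let $K\ge4$ and $R=96$. Some array outside $\mathcal V$ has an SGSD with $R_1=\mathbf I$ and commuting $R_2,\dots,R_K$.*

*Proof.* By appending zero slices, we may take $K=4$. In three variables there are 84 monomials of degree at most 6 and 36 of degree 7. Let $\mathcal U$ be a 24-dimensional space of real forms of degree 7. The quotient of $\mathbb R[x,y,z]$ by the ideal generated by $\mathcal U$ and all forms of degree 8 has dimension 96. Multiplication by $x,y,z$ gives a commuting nilpotent triple. Its similarity class determines $\mathcal U$, and its centralizer is the quotient algebra itself.

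Varying $\mathcal U$ and the basis, and adding multiples of $\mathbf I$, we obtain a family of dimension $24\cdot12+(R^2-R)+3=R^2+2R+3$. On the other hand, $\dim\mathcal D_R\le(R^2-R)+3R$. So some triple in the family is not in $\mathcal D_R$. Its matrices commute and have real eigenvalues, and can therefore be triangularized by one orthogonal similarity. Lemma 2.2 completes the proof. $\square$

## 4. Optimality conditions for generic arrays

We use the following standard facts on semialgebraic sets [1]. They are preserved by first-order definitions and have finite partitions into semialgebraic smooth manifolds. The boundary of a semialgebraic subset of $\mathbb R^d$ has dimension below $d$. Semialgebraic maps do not increase dimension, and dimensions of base and fiber add when the fiber dimension is constant. A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.

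Fix a finite partition of $\mathcal V$ into semialgebraic smooth manifolds, called *strata*, on each of which the following integers are constant:

(a) the number $r(\underline Y)$ of blocks of the tuple in (2.2) and the sum $\delta(\underline Y)$ of their indices, both taken to be zero if $\operatorname{rank}Y_1<R$;

(b) the ranks of the three matrix unfoldings of $\underline Y$;

(c) for $K=2$, the rank of the linear map $u\mapsto u^T(x_1Y_1+x_2Y_2)$, where $u$ is a vector of $I$ real forms of degree $R$ in $x_1,x_2$.

For $\underline X\in\mathcal V$, let $\mathcal T(\underline X)$ be the tangent space of its stratum. Let $\mathcal C(\underline X)$ be the tangent cone of $\mathcal V$. It consists of all limits of $\tau_\nu(\underline Y^{(\nu)}-\underline X)$ with $\tau_\nu>0$ and $\underline Y^{(\nu)}\to\underline X$ in $\mathcal V$. The next lemma is a form of known genericity results [7, 9], stated for our strata.

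**Lemma 4.1.** *For generic $\underline Z$, the following statements hold.*

(i) *Problem* (1.2) *has exactly one optimal solution and finitely many local minimizers.*

(ii) *If $\underline X$ is a local minimizer and $\underline D\in\mathcal C(\underline X)\setminus\mathcal T(\underline X)$, then $\langle\underline Z-\underline X,\underline D\rangle<0$.*

(iii) *If $\underline X$ is a local minimizer and $\underline Y(t)$, $t\in\mathbb R$, is a differentiable curve in $\mathcal V$ with $\underline Y(0)=\underline X$, then $\underline Y'(0)\in\mathcal T(\underline X)$.*

*Proof.* All exceptional sets below are semialgebraic, so it suffices to show that they have measure zero. Put $d=IJK$.

An optimal solution exists because $\mathcal V$ is closed. The squared distance to $\mathcal V$ is locally Lipschitz and hence differentiable almost everywhere. At a point of differentiability, its gradient equals $2(\underline Z-\underline X)$ for every optimal $\underline X$. This gives uniqueness.

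At a local minimizer, $\underline Z-\underline X$ belongs to

$$\mathcal N(\underline X)=\{\underline W:\ \langle\underline W,\underline D\rangle\le0\ \text{ for all }\underline D\in\mathcal C(\underline X)\}\subseteq\mathcal T(\underline X)^\perp.$$

The normal bundle of a stratum has dimension $d$. Hence the map $(\underline X,\underline W)\mapsto\underline X+\underline W$ on this bundle has finite fibers over almost all points. This proves (i).

Suppose that $\underline W\in\mathcal N(\underline X)$ is orthogonal to some $\underline D\in\mathcal C(\underline X)\setminus\mathcal T(\underline X)$. Adding to $\underline W$ any positive multiple of the projection of $\underline D$ on $\mathcal T(\underline X)^\perp$ gives an array outside $\mathcal N(\underline X)$. So $\underline W$ lies on the boundary of $\mathcal N(\underline X)$ in $\mathcal T(\underline X)^\perp$. If the stratum has dimension $l$, this boundary has dimension at most $d-l-1$. The pairs $(\underline X,\underline W)$ in question, and hence their sums, form a set of dimension at most $d-1$. This proves (ii).

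In (iii), both $\underline Y'(0)$ and $-\underline Y'(0)$ belong to $\mathcal C(\underline X)$. They cannot both satisfy the strict inequality in (ii). $\square$

We also use an elementary fact. If $L(t)$ is a smooth curve of matrices of constant rank, then

$$L'(0)\ker L(0)\subseteq\operatorname{range}L(0). \tag{4.1}$$

To see this, extend a null vector of $L(0)$ to a smooth curve of null vectors and differentiate.

## 5. The optimal solution in CP+Jordan form

We can now state the main result.

**Theorem 5.1.** *Let $K\ge2$ and $2\le R\le\min(I,J)$. For generic $\underline Z\in\mathbb R^{I\times J\times K}$, problem* (1.2) *has a unique optimal solution. This solution, and every other local minimizer $\underline X$, has the following properties.*

(i) *If $K=2$, or if $R\le\min(K,4)$, then $\underline X$ is regular.*

(ii) *Suppose that $\underline X$ is regular, and that $K\le3$ or all block sizes of $\underline X$ are at most 4. Then every slice of $\underline X$ has rank $R$, and $\underline X$ has a simple CP+Jordan form.*

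*In particular, the conclusion of* (ii) *holds for every local minimizer if $K=2$ or $R\le\min(K,4)$.*

Section 5.1 deals with the blocks of a regular minimizer, and section 5.2 with singular pencils. The proof is completed in section 5.3.

### 5.1. The blocks of a regular minimizer

We first derive an identity satisfied by directions tangent to a stratum. Let $\underline X$ be as in (2.2), with the $M_k$ in block diagonal form. Single out one block $(\mu_k\mathbf I+N_k)$, of size $n$ and index $m$. Given $n\times n$ matrices $D_2,\dots,D_K$, let $\underline D$ be the array with first slice zero and $k$th slice $P(D_k\oplus0)Q^T$, where $D_k$ occupies the position of this block. Put $D(s)=\sum_ks_kD_k$.

**Lemma 5.2.** *If $\underline D\in\mathcal T(\underline X)$, then*

$$\sum_{i=0}^{m-1}N(s)^i\Big(D(s)-\frac{\operatorname{tr}D(s)}{n}\,\mathbf I\Big)N(s)^{m-1-i}=0\qquad\text{for all }s\in\mathbb R^{K-1}. \tag{5.1}$$

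*Proof.* The left side is polynomial in $s$, so it suffices to treat a dense set of $s$. We may therefore assume that $M(s)$ has $r(\underline X)$ distinct eigenvalues. We may also assume that the exponent of each of them in the minimal polynomial of $M(s)$ is the index of its block.

Take a smooth curve $\underline Y(t)$ in the stratum of $\underline X$ with $\underline Y(0)=\underline X$ and $\underline Y'(0)=\underline D$. Using (2.3), put $L(t)=\sum_{k\ge2}s_kM_k(\underline Y(t))$. Then $L(0)=M(s)$ and $L'(0)=D(s)\oplus0$. By condition (a), $L(t)$ has at most $r(\underline X)$ distinct eigenvalues, and its minimal polynomial has degree at most $\delta(\underline X)$.

For small $t$, there is thus exactly one distinct eigenvalue $\lambda(t)$ near each eigenvalue of $L(0)$. Its spectral projector $\Pi(t)$ is smooth, by the contour integral formula. So is $\lambda(t)=\operatorname{tr}(\Pi(t)L(t))/\operatorname{tr}\Pi(t)$. Put $W(t)=(L(t)-\lambda(t)\mathbf I)\Pi(t)$.

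If $W(0)^i\Pi(0)\ne0$, the same holds for small $t$. Hence no exponent in the minimal polynomial decreases. Their sum cannot exceed its value $\delta(\underline X)$ at $t=0$, so all exponents are constant. For the chosen block, this gives $W(t)^m=0$.

Differentiating $\Pi^2=\Pi$ gives $\Pi'=\Pi\Pi'+\Pi'\Pi$ and $\Pi\Pi'\Pi=0$. Since $\Pi$ commutes with $L$, it follows that $\operatorname{tr}(\Pi'L)=0$. Consequently, at $t=0$,

$$\lambda'=\operatorname{tr}D(s)/n,\qquad \Pi W'\Pi=\Pi(L'-\lambda'\mathbf I)\Pi .$$

Differentiate $W(t)^m=0$ at $t=0$ and multiply by $\Pi$ on both sides. The result is (5.1). $\square$

**Proposition 5.3.** *Let $\underline Z$ be generic, and let $\underline X$ be a local minimizer with $\operatorname{rank}X_1=R$. For every block with $e\le2$ or with size $n\le4$, the index $m$ equals $n$.*

*Proof.* Consider any polynomial curve $(N_k(t))$ in $\mathcal D_n$ with $N_k(0)=N_k$. Substituting it for the nilpotent part of the block gives a curve in $\mathcal V$, by Lemma 2.2. By Lemmas 4.1(iii) and 5.2, identity (5.1) holds for $D_k=N_k'(0)$. Supposing that $m<n$, we construct a curve that violates (5.1). We specify it through $N(u;t)=\sum_ku_kN_k(t)$.

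*Case $e\le1$.* Choose $s\ne0$ such that $A=N(s)$ generates $\mathfrak m$ and $A^{m-1}\ne0$. There are polynomials $f_u(x)$, depending linearly on $u$, with $N(u)=f_u(A)$ and $f_s=x$. Take $C$ from Lemma 3.1 with $B=A$, and set $N(u;t)=f_u(A+tC)$. This curve lies in $\mathcal D_n$ by Lemma 3.2, and $D(s)=C$. Since $C$ commutes with $A$, (5.1) becomes

$$mA^{m-1}\Big(C-\frac mn\mathbf I\Big)=0. \tag{5.2}$$

The eigenvalues of $C$ are 0 and 1, while $0<m/n<1$. So the last factor is nonsingular and $A^{m-1}=0$, a contradiction.

*Case $e=2$.* Choose $s,\tilde s$ such that $A=N(s)$ and $B=N(\tilde s)$ give a basis of $\mathfrak m/\mathfrak m^2$ and $A^{m-1}\ne0$. The vectors $s,\tilde s$ are independent. Hence there are polynomials $f_u(x,y)$, linear in $u$, with $N(u)=f_u(A,B)$, $f_s=x$, and $f_{\tilde s}=y$.

Take $C$ from Lemma 3.1 and set $N(u;t)=f_u(A,B+tC)$. Again the curve lies in $\mathcal D_n$ for all real $t$. For $\sigma\in\mathbb R$ we have

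$$N(s+\sigma\tilde s)=A+\sigma B,\qquad D(s+\sigma\tilde s)=\sigma C .$$

Evaluate (5.1) at $s+\sigma\tilde s$, divide by $\sigma$, and let $\sigma\to0$. We obtain (5.2) and the same contradiction.

*Case $e\ge3$ and $n\le4$.* The block lies in $\mathcal D_n$, so $\dim\mathfrak m\le n-1$. Therefore $n=4$, $\dim\mathfrak m=3$, $\mathfrak m^2=0$, and $m=2$. Let $\mathcal W$ be the sum of the ranges of the matrices in $\mathfrak m$. These matrices vanish on $\mathcal W$.

If $\dim\mathcal W$ is 3 or 1, then $\mathfrak m$ consists of all maps $\mathbb R^4/\mathcal W\to\mathcal W$. If $\dim\mathcal W=2$, it is a hyperplane in a space of $2\times2$ matrices, and its normal has rank 1 or 2. Thus, up to real similarity, $\mathfrak m$ has one of the four bases $B_1,B_2,B_3$ below, where $E_{ij}$ denotes a matrix unit. The last column is the perturbation that we use.

| $B_1$ | $B_2$ | $B_3$ | $C$ |
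|---|---|---|---|
| $E_{21}$ | $E_{31}$ | $E_{41}$ | $E_{22}$ |
| $E_{12}$ | $E_{13}$ | $E_{14}$ | $E_{22}$ |
| $E_{42}$ | $E_{31}$ | $E_{41}$ | $E_{22}$ |
| $E_{32}$ | $E_{31}+E_{42}$ | $E_{41}$ | $E_{21}+E_{43}$ |

Write $N(u)=\sum_i\alpha_i(u)B_i$, with independent linear forms $\alpha_i$, and set $N(u;t)=N(u)+t\alpha_1(u)C$. Let $t\ne0$. In the first three rows, $B_1+tC$, $B_2$, and $B_3$ commute and have real eigenvalues. The first has eigenvalues 0 and $t$, so all blocks have size at most 3. In the last row, $B_1+tC$ is nilpotent, with square $tB_2$ and cube $t^2B_3$. In each case the curve lies in $\mathcal D_4$ by Lemma 3.2.

After the factor $\alpha_1(s)$ is cancelled, (5.1) says that

$$NC+CN=\tfrac12(\operatorname{tr}C)\,N\qquad\text{for all }N\in\mathfrak m .$$

In the first three rows, $N=B_2$ gives $0=B_2/2$. In the last row, $N=B_1$ gives $B_2=0$. Both are false. $\square$

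### 5.2. Singular pencils

Next, we show that for two slices it suffices to consider regular arrays.

**Proposition 5.4.** *For $K=2$ and generic $\underline Z$, every local minimizer is regular.*

*Proof.* Suppose that a local minimizer $\underline X$ is not regular. By Lemma 2.1(i), we have $x_1X_1+x_2X_2=PG(x)Q^T$, where $P,Q$ have full column rank and $G(x)$ is an $R\times R$ pencil with $\det G\equiv0$.

Let $L_\epsilon(x)$ be the $\epsilon\times(\epsilon+1)$ pencil with $x_1$ in positions $(i,i)$ and $x_2$ in positions $(i,i+1)$. By Kronecker's theorem [10, Chapter XII], a square singular real pencil is equivalent over $\mathbb R$ to a direct sum containing a block $L_\epsilon$ and a block $L_\eta^T$, with $\epsilon,\eta\ge0$. We may therefore assume that

$$G=L_\epsilon\oplus L_\eta^T\oplus\hat G,$$

where $\hat G$ is square and possibly empty. Let $u(x)$ have the entries $x_2^\eta,\,-x_1x_2^{\eta-1},\dots,(-x_1)^\eta$ in the rows of $L_\eta^T$, and zeros elsewhere. Then $u^TG=0$, and $u(\xi)\ne0$ for all nonzero $\xi\in\mathbb C^2$.

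Suppose that $D(x)$ is a real pencil such that $P(G+tD)Q^T$ represents an array in $\mathcal V$ for every real $t$. We claim that

$$u(\xi)^TD(\xi)z=0\qquad\text{whenever }\ 0\ne\xi\in\mathbb C^2\ \text{ and }\ G(\xi)z=0. \tag{5.3}$$

Choose a real linear form $\ell$ with $\ell(\xi)\ne0$, and a left inverse $F$ of $P$. The row vector $\ell^{R-\eta}u^TF$ has degree $R$ and annihilates $PGQ^T$. By Lemma 4.1(iii), the direction $PDQ^T$ is tangent to the stratum. Condition (c) and (4.1) then give a polynomial vector $w$ with $\ell^{R-\eta}u^TDQ^T=w^TPGQ^T$. Cancel $Q^T$, evaluate at $\xi$, and multiply by $z$. This proves (5.3).

Suppose first that $\hat G$ is not empty. Its determinant is either zero or a binary form of positive degree, so it vanishes at some $\xi\ne0$. Let $z\ne0$ be a null vector of $G(\xi)$ supported on the columns of $\hat G$. Choose $i,j$ with $u_i(\xi)z_j\ne0$, and put $D(x)=\ell(x)E_{ij}$ with $\ell$ as above. The first $\epsilon+1$ columns of $G+tD$ are those of $G$. By Lemma 2.1(iii), this line lies in $\mathcal V$. But it violates (5.3).

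Suppose next that $\hat G$ is empty, and put $D(x)=x_1E_{R,\epsilon+1}$. Deleting row $R$ and column $\epsilon+1$ from $G$ leaves a direct sum of triangular matrices with diagonal entries $x_1$. Hence $\det(G+tD)=\pm t\,x_1^R$. For $t\ne0$, the first slice of $G+tD$ is thus nonsingular, and the second slice times its inverse is nilpotent. The line lies in $\mathcal V$ by Lemma 2.1(ii). At $\xi=(1,0)$, however, $u(\xi)$ is the $R$th unit vector up to sign, and the $(\epsilon+1)$th unit vector is a null vector of $G(\xi)$. This again violates (5.3). $\square$

### 5.3. Proof of Theorem 5.1

Uniqueness is Lemma 4.1(i). We prove (ii) first.

*Proof of* (ii). For an orthogonal $K\times K$ matrix $U$, let $U\cdot\underline Z$ denote the corresponding mix of slices. This is an isometry that preserves $\mathcal V$, regularity, and block sizes. Let $\mathcal F$ be the semialgebraic set of data for which (ii) fails. We show that it has measure zero.

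By Fubini's theorem, almost every $\underline Z$ has two properties: it has finitely many local minimizers, and Proposition 5.3 applies to $U\cdot\underline Z$ for almost all $U$. Fix such a $\underline Z$ and a local minimizer $\underline X$ satisfying the hypotheses of (ii). Choose $U_0$ such that the proposition applies to $U_0\cdot\underline Z$ and the first slice of $U_0\cdot\underline X$ has rank $R$.

Since $e\le K-1$, every block of $U_0\cdot\underline X$ has index equal to its size. For suitable $s$, the matrix $M(s)$ is therefore similar to a real Jordan matrix $\mathbf J$ with one block per eigenvalue. Every matrix commuting with $\mathbf J$ is a polynomial in $\mathbf J$. Undoing the mix, we get $X_k=PT_kQ^T$, where the $T_k$ are polynomials in $\mathbf J$ whose span contains $\mathbf I$ and $\mathbf J$.

The $j$th block of $T_k$ is upper triangular Toeplitz. Let $\gamma_j\in\mathbb R^K$ list its diagonal value for $k=1,\dots,K$. If $m_j\ge2$, let $\kappa_j\in\mathbb R^K$ list its first superdiagonal value. Because the span contains $\mathbf I$ and $\mathbf J$, each $\gamma_j$ is nonzero, and the pairs $(\gamma_i,\gamma_j)$, $i\ne j$, and $(\gamma_j,\kappa_j)$ are linearly independent. Hence, for almost all $U$:

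* no entry of any $U\gamma_j$ is zero;
* the leading $2\times2$ minor of each $U[\gamma_i\,|\,\gamma_j]$, $i\ne j$, is nonzero;
* the leading $2\times2$ minor of each $U[\gamma_j\,|\,\kappa_j]$ is nonzero.

Let $\tilde T_k$ be the matrices $T_k$ mixed by such a $U$. By the first condition, they are all nonsingular. By the second, $\tilde T_2\tilde T_1^{-1}$ has different eigenvalues on different blocks. By the third, its blocks of size at least 2 have a nonzero first superdiagonal, so each is similar to a single Jordan block. The matrices $\tilde T_k\tilde T_1^{-1}$ commute with $\tilde T_2\tilde T_1^{-1}$ and are thus polynomials in it. So $U\cdot\underline X$ satisfies the conclusion of (ii).

There are only finitely many $\underline X$ to consider, so $U\cdot\underline Z\notin\mathcal F$ for almost all $U$. A second application of Fubini's theorem shows that $\mathcal F$ has measure zero.

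*Proof of* (i). The case $K=2$ is Proposition 5.4. Let $R\le\min(K,4)$. We first show that each unfolding of $\underline X$ has rank $R$. By symmetry, it suffices to show that $X_1,\dots,X_K$ span a space of dimension $R$.

Take a sequence in $\mathcal S_R$ converging to $\underline X$. The slices of each term lie in an $R$-dimensional space spanned by rank-1 matrices. A subsequence of these spaces converges to an $R$-dimensional space $\mathcal E$ containing all $X_k$. Every array with slices in $\mathcal E$ lies in $\mathcal V$, as is seen by projecting its slices onto the approximating spaces.

If the $X_k$ do not span $\mathcal E$, choose $D\in\mathcal E$ outside their span and $c\ne0$ with $\sum_kc_kX_k=0$. The line with slices $X_k+tc_kD$ lies in $\mathcal V$. Lemma 4.1(iii), condition (b), and (4.1) imply that $\|c\|^2D$ is in the span of the $X_k$, a contradiction.

We now use the following theorem of Jagiełła and Jelisiejew [15, Theorem 1.3]. *Let $R\le4$. If a complex $R\times R\times R$ array is a limit of arrays of rank at most $R$, and all three of its unfoldings have rank $R$, then in at least one mode some linear combination of its slices is nonsingular.* Apply this to the $R\times R\times R$ compression of $\underline X$. The linear combination can be taken real, since its determinant is a nonzero polynomial in the coefficients.

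If the mode is the third, then $\underline X$ is regular. Otherwise we may assume by symmetry that it is the first. Apply (ii) with the first and third modes exchanged, which is possible because all block sizes are at most $R\le4$. The $I$ slices of size $K\times J$ then have the form $Pp_i(\mathbf J)Q^T$. They span a space of dimension $R$, so the $p_i(\mathbf J)$ span all polynomials in $\mathbf J$. Choose $c\in\mathbb R^K$ such that $c^TP$ is a cyclic row vector for $\mathbf J$. The rows of $\sum_kc_kX_k$ are $c^TPp_i(\mathbf J)Q^T$, and they span a space of dimension $R$. Hence $\underline X$ is regular. $\square$

*Remark 5.5.* For $K=2$, an array (1.3) with some $m_j\ge2$ has rank exactly $R+1$, whatever the number of such blocks. Its rank exceeds $R$ because $\mathbf J$ is not diagonalizable. On the other hand, $\mathbf J$ is similar to a companion matrix, and changing one column of that matrix produces distinct real eigenvalues. This agrees with Ja' Ja' [16]. The count of one extra term per block in [25, Lemma 2.2] is too large when the blocks have different eigenvalues.

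## 6. Jordan types and diverging CP components

We now relate the form (1.3) to the behavior of CP fits. In this section $K\ge2$ is arbitrary.

### 6.1. Arrays near a simple CP+Jordan form

Let $\underline X$ have the form (1.3), and use the functions (2.3). For $\underline Y$ near $\underline X$, the matrix $M_2(\underline Y)$ has a cluster of $m_j$ eigenvalues near $\mu_j$. Let $\mu_j(\underline Y)$ be their mean, and put

$$q_j(\underline Y)=\sum_{\lambda\text{ in cluster }j}(\lambda-\mu_j(\underline Y))^2,\qquad q=\sum_{j=1}^rq_j .$$

These are smooth real functions on a full neighborhood of $\underline X$, since the power sums of a cluster are given by contour integrals. They are nonnegative on $\mathcal V$.

**Lemma 6.1.** *There are arrays $\underline D^{(j)}$, one for each $m_j\ge2$, with the following properties. The sums run over these $j$.*

(i) *For each $\underline Y\in\mathcal V$ near $\underline X$, there is $\underline Y^\flat\in\mathcal V$ with $q(\underline Y^\flat)=0$ and*

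$$\underline Y-\underline Y^\flat=\sum_jq_j(\underline Y)\,\underline D^{(j)}+o(q(\underline Y))\qquad\text{as }\underline Y\to\underline X. \tag{6.1}$$

*If $q(\underline Y)=0$, then $\underline Y$ has a simple CP+Jordan form of the same type as $\underline X$.*

(ii) *For any $\tau_j\ge0$, there is a curve $\underline Y(t)=\underline X+t^2\sum_j\tau_j\underline D^{(j)}+O(t^3)$ in $\mathcal V$ such that $q_j(\underline Y(t))=\tau_jt^2$ and the eigenvalues in each cluster are equally spaced.*

*Proof.* Let $v$ be a cyclic vector of $\mathbf J$, and write $M=M_2(\underline Y)$. The matrix $S=[v\,|\,Mv\,|\cdots|\,M^{R-1}v]$ is nonsingular near $\underline X$. Moreover, $S^{-1}MS$ is the companion matrix $\Gamma(\chi_{\underline Y})$ of the characteristic polynomial $\chi_{\underline Y}$ of $M$. In particular, $M$ has one Jordan block per eigenvalue.

For $\underline Y\in\mathcal V$, the matrix $M_k(\underline Y)$ commutes with $M$. Hence it equals $p_{k,\underline Y}(M)$, where the polynomial $p_{k,\underline Y}$ has coefficient vector $S^{-1}M_k(\underline Y)v$. This proves the last claim in (i).

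Let $\theta(\underline Y)$ collect $P(\underline Y)S$, $S^{-1}Q(\underline Y)^T$, and these coefficient vectors. It is a smooth function of $\underline Y$. For $\theta=(\hat P,\hat Q^T,\hat p_1,\dots,\hat p_K)$ and a monic polynomial $\chi$ of degree $R$, let $\Phi(\theta,\chi)$ be the array with slices $\hat P\hat p_k(\Gamma(\chi))\hat Q^T$. The map $\Phi$ is polynomial. Its value lies in $\mathcal S_R$ if $\chi$ has distinct real roots, and hence in $\mathcal V$ if all roots are real. By (2.4), $\underline Y=\Phi(\theta(\underline Y),\chi_{\underline Y})$ for $\underline Y\in\mathcal V$ near $\underline X$.

Put $\chi^\flat=\prod_{j=1}^r(x-\mu_j(\underline Y))^{m_j}$ and $\underline Y^\flat=\Phi(\theta(\underline Y),\chi^\flat)$. Then $\underline Y^\flat\in\mathcal V$, and $q(\underline Y^\flat)=0$ by (2.4). The centered roots in cluster $j$ are real, with sum zero and sum of squares $q_j$. Their second elementary symmetric function is $-q_j/2$, and the higher ones are $O(q_j^{3/2})$. Therefore

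$$\chi_{\underline Y}-\chi^\flat=\sum_jq_j(\underline Y)\,\psi_j+o(q(\underline Y)),\qquad \psi_j(x)=-\frac{\chi_{\underline X}(x)}{2(x-\mu_j)^2}.$$

Let $\underline D^{(j)}$ be the derivative of $\Phi(\theta(\underline X),\cdot)$ at $\chi_{\underline X}$ in the direction $\psi_j$. Then (6.1) follows.

For (ii), choose equally spaced real numbers $u_{j1},\dots,u_{jm_j}$ with sum zero and sum of squares $\tau_j$. Take $u_{j1}=0$ if $m_j=1$. Let $\chi^t$ have the roots $\mu_j+tu_{jh}$, and set $\underline Y(t)=\Phi(\theta(\underline X),\chi^t)$. The same expansion gives the assertion. $\square$

### 6.2. Every type occurs

The experiments in [25] produce many different Jordan types. The next theorem shows that no type can be excluded from Theorem 5.1. A comparable persistence of Jordan structure is known for minimizers of the spectral abscissa; see Burke, Lewis, and Overton [2].

**Theorem 6.2.** *For every partition $R=m_1+\dots+m_r$, there is a nonempty open set of arrays $\underline Z\in\mathbb R^{I\times J\times K}$ whose optimal solutions all have a simple CP+Jordan form of type $(m_1,\dots,m_r)$.*

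*Proof.* Fix $\underline X$ of this type, and let $\underline G$ be the gradient of $q$ at $\underline X$. There is a constant $L>0$ such that, for $\underline Y\in\mathcal V$ in a ball around $\underline X$,

$$0\le q(\underline Y)\le\langle\underline G,\underline Y-\underline X\rangle+L\|\underline Y-\underline X\|^2 .$$

Let $\underline Z^{(0)}=\underline X-\varepsilon\underline G$. Take $\varepsilon>0$ so small that $2\varepsilon L<1$ and the ball contains every array at least as close to $\underline Z^{(0)}$ as $\underline X$ is. For $\underline Y\in\mathcal V$ in the ball,

$$\|\underline Z^{(0)}-\underline Y\|^2-\|\underline Z^{(0)}-\underline X\|^2\ge(1-2\varepsilon L)\|\underline Y-\underline X\|^2 .$$

So $\underline X$ is the unique optimal solution for $\underline Z^{(0)}$.

Suppose that no neighborhood of $\underline Z^{(0)}$ has the stated property. Then there is a sequence $\underline Z\to\underline Z^{(0)}$ with optimal solutions $\underline Y$ that are not of the given form and type. These converge to $\underline X$, and eventually $q(\underline Y)>0$ by Lemma 6.1. Put $\underline W=\underline Y-\underline Y^\flat$, so that $\underline W=O(q(\underline Y))$. We have

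$$q(\underline Y)=q(\underline Y)-q(\underline Y^\flat)=\langle\underline G,\underline W\rangle+o(\|\underline W\|).$$

Since $2\underline Z-\underline Y-\underline Y^\flat\to-2\varepsilon\underline G$, it follows that

$$\|\underline Z-\underline Y\|^2-\|\underline Z-\underline Y^\flat\|^2=-\langle2\underline Z-\underline Y-\underline Y^\flat,\underline W\rangle=(2\varepsilon+o(1))\,q(\underline Y).$$

This is eventually positive, contradicting the optimality of $\underline Y$. $\square$

### 6.3. The groups of components and their rate of divergence

For the optimal solution $\underline X$, define the excess error

$$\Delta(\underline Y)=\|\underline Z-\underline Y\|^2-\|\underline Z-\underline X\|^2 .$$

**Theorem 6.3.** *Let $\underline Z$ be generic, and suppose that its optimal solution $\underline X$ has a simple CP+Jordan form of type $(m_1,\dots,m_r)$. Consider any sequence of CP fits* (1.1) *with $\Delta\to0$. From some point on, its components can be divided into groups of sizes $m_1,\dots,m_r$ with the following properties.*

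(i) *The sum of group $j$ converges to $\underline X^{(j)}$. In particular, a group of size 1 is a convergent component.*

(ii) *In group $j$, the vectors $a_h,b_h,c_h$ converge up to sign to vectors that depend only on $j$.*

(iii) *There is $c>0$, depending only on $\underline Z$ and $R$, such that eventually $|\omega_h|\ge c\,\Delta^{-(m_j-1)/2}$ for every component in a group with $m_j\ge2$.*

*Moreover, there are such a sequence and a constant $C$ for which $|\omega_h|\le C\Delta^{-(m_j-1)/2}$ in all groups with $m_j\ge2$.*

*Proof.* The optimal solution is unique, so $\underline Y\to\underline X$. By (2.4), the matrix $M=M_2(\underline Y)$ is eventually diagonalizable over $\mathbb R$. It has one Jordan block per eigenvalue, so its eigenvalues $\lambda_1,\dots,\lambda_R$ are distinct. Applying (2.4) to the diagonal factorization given by (1.1), we see that component $h$ has slices

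$$p_{k,\underline Y}(\lambda_h)\,P(\underline Y)\,\Pi_h\,Q(\underline Y)^T,\qquad \Pi_h=\frac{\operatorname{adj}(\lambda_h\mathbf I-M)}{\prod_{l\ne h}(\lambda_h-\lambda_l)},$$

where $\Pi_h$ is the spectral projector of $\lambda_h$. Group the components by clusters. The sum of the $\Pi_h$ in a cluster converges to the corresponding projector of $\mathbf J$, which proves (i).

In cluster $j$, the adjugates converge to $\operatorname{adj}(\mu_j\mathbf I-\mathbf J)$. This matrix has rank 1, because $\mu_j$ has exactly one Jordan block. The vector $(p_{k,\underline Y}(\lambda_h))_k$ has first entry 1 and a limit depending only on $j$. This proves (ii). It also shows that, for a constant $\rho_j>0$ depending only on $\underline X$,

$$|\omega_h|=(\rho_j+o(1))\prod_{l\ne h,\ l\text{ in group }j}|\lambda_h-\lambda_l|^{-1}. \tag{6.2}$$

Next we compare $\Delta$ with $q$. On the stratum of $\underline X$ the number of blocks is $r$, so every $q_j$ vanishes on this stratum near $\underline X$. By Lemma 6.1(ii), $\underline D^{(j)}\in\mathcal C(\underline X)$, and the derivative of $q_j$ in this direction equals 1. Thus $\underline D^{(j)}\notin\mathcal T(\underline X)$, and Lemma 4.1(ii) gives $\langle\underline Z-\underline X,\underline D^{(j)}\rangle<0$. Since $\Delta(\underline Y^\flat)\ge0$, (6.1) yields, for some $c_0>0$ and all $\underline Y\in\mathcal V$ near $\underline X$,

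$$\Delta(\underline Y)\ge\Delta(\underline Y)-\Delta(\underline Y^\flat)=-2\sum_jq_j(\underline Y)\langle\underline Z-\underline X,\underline D^{(j)}\rangle+o(q(\underline Y))\ge c_0\,q(\underline Y).$$

Each eigenvalue difference in (6.2) is at most $2q(\underline Y)^{1/2}$. This proves (iii).

Finally, take the curve of Lemma 6.1(ii) with all $\tau_j=1$. For small $t>0$ its eigenvalues are distinct, so it lies in $\mathcal S_R$. Along it, $\Delta=O(t^2)$, and (6.2) gives $|\omega_h|=O(t^{-(m_j-1)})$. This proves the last assertion. $\square$

In the setting of Theorem 6.3, let $m=\max_jm_j\ge2$. It follows that the smallest excess error of a CP fit with all $|\omega_h|\le\omega$ is of exact order $\omega^{-2/(m-1)}$ as $\omega\to\infty$. Larger Jordan blocks therefore require much larger weights for the same accuracy.

## 7. Discussion

For generic $I\times J\times2$ arrays and $2\le R\le\min(I,J)$, the CP+Jordan representation of Stegeman and De Lathauwer [25] needs no assumption on the limit point. The optimal GSD array is unique, both its slices have rank $R$, and each eigenvalue has one Jordan block. The types that occur with positive probability are exactly the partitions of $R$. The type determines the groups of diverging components and their least possible rates of growth.

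For three slices, the same description holds for generic data whenever the optimal solution is regular, with the GSD replaced by the constrained SGSD (3.1). Regularity holds for generic data if $R\le3$, and for all $R$ under the condition of Corollary 3.4. We have not proved that it holds for generic $I\times J\times3$ arrays when $R\ge4$.

For $K\ge4$, Proposition 3.5 shows that commutation constraints do not in general describe $\mathcal V$. Our argument also leaves open whether a regular minimizer for generic data can have a block of size at least five whose algebra needs three or more generators. Finally, our results concern minimizers and minimizing sequences. We do not analyze a particular algorithm, and an efficient method for fitting the model (2.1), (3.1) remains to be developed.
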